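# The strongest stable Karush-John conditions for local minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider twice continuously differentiable nonlinear programs whose linear and concave constraints are exact, while the objective and the other constraints may be perturbed without structural restrictions. With no constraint qualification, we prove an exact formula for the backward error of local optimality. This is the least size of perturbations, measured on values and on first and second derivatives, that create local minimizers arbitrarily close to a given point. It vanishes precisely when a second order Karush-John condition with a single multiplier vector holds. That condition therefore implies every necessary condition for local optimality, of any order, that is preserved under limits of such perturbations.

## 1 Introduction

The Karush-John conditions hold at every local minimizer of a smooth nonlinear program. Branch and bound methods can therefore use them to discard boxes without knowing whether a constraint qualification is satisfied. Their weakness is that they accept degenerate feasible points regardless of the objective. Neumaier & Schichl [13, 16] reduced this defect by showing that the multipliers of linear and concave constraints can be left out of the nontriviality requirement.

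Many stronger conditions are known; see, e.g., Avakov [7], Arutyunov [5], Bertsekas & Ozdaglar [8] and Andreani et al. [1]. In finite precision, however, a condition can discard a point only if its violation survives small changes of the point and of the data. This raises two questions. How far can the Karush-John conditions be sharpened under this restriction? And how accurately must the data be known to discard a given point?

We answer both questions for problems whose concave constraints are exact and whose other data are uncertain. Theorem 3.1 expresses the distance to local optimality exactly as the residual of a second order Karush-John system. As a consequence:

- the conditions of [13] are the strongest ones preserved under limits of values and first derivatives;
- with second derivatives, they can be strengthened by one semidefiniteness condition;
- higher derivatives give nothing more.

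When all concave constraints are linear, the necessity of the second order condition is essentially due to Arutyunov [5] and Arutyunov & Pereira [6]. The contributions here are the converse, the exact distance formula, and the treatment of arbitrarily degenerate concave constraints. Backward errors for first order stationarity under bound constraints were studied by Gratton et al. [12].

Our results concern local optimality. Tests that use an incumbent value or the exact sparsity of the uncertain constraints may discard more. For sparse constraints we show only that higher derivatives still do not help.

## 2 Known results

Throughout, we consider the problem

$$\min f(x)\quad\text{s.t.}\quad C(x)\ge0,\quad F(x)\in\mathbf F. \tag{1}$$

Here $f:U\to\mathbb R$, $C:U\to\mathbb R^m$ and $F:U\to\mathbb R^r$ are twice continuously differentiable on an open convex set $U\subseteq\mathbb R^n$. The components of $C$ are convex, so that the constraints $C(x)\ge0$ are concave. The bounds of the nonempty box $\mathbf F=[\underline F,\overline F]$ may be infinite or coincide.

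We call $\Phi=(f,F)$ the *data*. The function $C$ and the box $\mathbf F$ are never perturbed. We put

$$S=\{x\in U\mid C(x)\ge0\},\qquad J(x)=\{j\mid C_j(x)=0\},\qquad T(x)=\ker C'(x)_{J(x):}\,.$$

We write $Y(J)$ for the set of vectors $y\ge0$ that vanish outside $J$. For $s\in\mathbf F$, let $A(s)$ be the set of indices at which $s$ attains a bound, and let

$$Z(s)=\{z\in\mathbb R^r\mid z_i\ge0\text{ if }s_i<\overline F_i,\ \ z_i\le0\text{ if }s_i>\underline F_i\}.$$

The Lagrangian is

$$L=\kappa f-y^TC-z^TF.$$

Vector norms are Euclidean and matrix norms spectral. Subspaces converge if their orthogonal projectors do. "Quadratic" means polynomial of degree at most two, and quadratics converge if their coefficients do.

**2.1 Theorem. (Refined Karush-John conditions [13])**
If $\hat x$ is a local minimizer of (1), there are $\kappa\ge0$, $y\in Y(J(\hat x))$ and $z\in Z(F(\hat x))$ with $\nabla L(\hat x)=0$ and $(\kappa,z)\neq0$.

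This is stated in [13] for equations, and slack variables give the form above. Our proofs use only the case $r=0$, where one may take $\kappa=1$; it goes back to Arrow et al. [4].

We call a feasible point $x$ a *strong Kuhn-Tucker point* if, for $\kappa=1$ and some $y\in Y(J(x))$, $z\in Z(F(x))$:

- $y_j>0$ for $j\in J(x)$, and $z_i\ne0$ for $i\in A=A(F(x))$;
- $\nabla L(x)=0$;
- $\nabla^2L(x)$ is positive definite on $T(x)\cap\ker F'(x)_{A:}$.

No linear independence is required.

**2.2 Theorem. (Second order sufficient conditions [11])**
Every strong Kuhn-Tucker point is a strict local minimizer.

At a degenerate minimizer, there may be no multiplier for which $\nabla^2L$ is positive semidefinite on the whole null space of the active gradients. Arutyunov [5] proved that some Karush-John multiplier has this property on a subspace of that null space whose codimension in $\mathbb R^n$ is at most the number of active constraints. The extension in [6] allows an additional closed constraint set.

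Finally, we need a matrix completion theorem of Parrott [14] and Davis et al. [9].

**2.3 Theorem.** For real matrices $P,Q,R$ of matching sizes,

$$\min_X\left\|\begin{pmatrix}P&Q\\R&X\end{pmatrix}\right\|=\max\left(\left\|\begin{pmatrix}P&Q\end{pmatrix}\right\|,\ \left\|\begin{pmatrix}P\\R\end{pmatrix}\right\|\right).$$

## 3 The backward error of local optimality

Fix weights $\omega_0,\omega_1>0$ and $\omega_2\ge0$. A *perturbation* is a $C^2$ map $E:U\to\mathbb R^{1+r}$. Its size at $x$ is

$$\|E\|_x=\max\Big(\omega_0|E(x)|,\ \ \omega_1\|E'(x)\|,\ \ \omega_2\max_{|w|=1}|E''(x)[w,w]|\Big).$$

The *backward error* of a point $\hat x\in S$ is

$$\beta(\hat x)=\inf\ \liminf_{k\to\infty}\|E_k\|_{x_k}. \tag{2}$$

The infimum is over all sequences such that $x_k\to\hat x$ and $x_k$ is a local minimizer for the data $\Phi+E_k$. We let the point move because a numerical test has to discard a whole neighborhood.

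A *limiting face* at $\hat x$ is a pair $(J,T)$ for which there are points $x_k\in S$ with $x_k\to\hat x$, $J(x_k)=J$ and $T(x_k)\to T$. It depends only on the exact constraints, and it satisfies $J\subseteq J(\hat x)$ and $T\subseteq\ker C'(\hat x)_{J:}$.

A *multiplier system* at $\hat x$ consists of

(a) a limiting face $(J,T)$ and a vector $y\in Y(J)$;

(b) a point $s\in\mathbf F$, a number $\kappa\ge0$ and a vector $z\in Z(s)$ with $\kappa^2+|z|^2=1$;

(c) a subspace $W\subseteq T$ with $\dim W\ge\dim T-|A|$, where $A=A(s)$.

With $\Phi_A=(f,F_A)$, its *residuals* are

$$\begin{aligned}
\rho_0&=|F(\hat x)-s|,\\
\rho_1&=\max\Big(|\nabla L(\hat x)|,\ \max_{w\in W,\,|w|\le1}|\Phi_A'(\hat x)w|\Big),\\
\rho_2&=\max_{w\in W,\,|w|\le1}\big(-w^T\nabla^2L(\hat x)w\big).
\end{aligned}\tag{3}$$

**3.1 Theorem. (Distance to local optimality)**
For problem (1) and every $\hat x\in S$,

$$\beta(\hat x)=\min\ \max(\omega_0\rho_0,\ \omega_1\rho_1,\ \omega_2\rho_2), \tag{4}$$

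where the minimum is over all multiplier systems at $\hat x$ and is attained. The infimum in (2) is attained by a convergent sequence of quadratic perturbations for which the $x_k$ are strong Kuhn-Tucker points.

As in Theorem 2.1, the normalization in (b) does not involve $y$. Formula (4) contains no condition number and no constant depending on the dimensions.

The main difficulty is that degenerate concave constraints may not be perturbed into general position. We deal with this in two lemmas. The first is a quantitative form of the known pseudonormality of concave constraints [8].

**3.2 Lemma.** Every $\hat x\in S$ has an open neighborhood $V$ and a constant $K$ with the following property. If $x\in V$ is a local minimizer on $S$ of a $C^2$ function $\varphi$, then $\nabla\varphi(x)=C'(x)^Ty$ for some $y\in Y(J(x))$ with $|y|\le K|\nabla\varphi(x)|$.

*Proof.* Multipliers exist by Theorem 2.1; we choose them of least 1-norm. Suppose the claim fails. After scaling, there are $x_k\to\hat x$ and least multipliers $y_k$ with $\|y_k\|_1=1$ and $C'(x_k)^Ty_k\to0$. We may assume that $J(x_k)=J$ and $y_k\to y\in Y(J)$.

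Then $C'(\hat x)^Ty=0$, so $\hat x$ minimizes the convex function $y^TC$. This function vanishes at both $\hat x$ and $x_k$. Hence $x_k$ minimizes it too, and $C'(x_k)^Ty=0$. For large $k$, the vector $y_k-y/2\in Y(J)$ is therefore a multiplier of smaller 1-norm, a contradiction. □

**3.3 Lemma.** Let $\bar x$ be a local minimizer on $S$ of a $C^2$ function $\varphi$. There are arbitrarily small quadratics $q$, and local minimizers $x_0$ of $\varphi+q$ on $S$ arbitrarily close to $\bar x$, such that

$$\nabla^2(\varphi+q-y^TC)(x_0)\ \text{ is positive semidefinite on }T(x_0)$$

for every Kuhn-Tucker multiplier $y$ at $x_0$.

*Proof.* Fix $\varepsilon>0$ and a norm on the quadratics. Let $\Omega$ be the set of pairs $(x,q)$ such that $|x-\bar x|<\varepsilon$, $\|q\|<\varepsilon$, and $x$ is a local minimizer of $\varphi+q$ on $S$. Choose $(x_0,q)\in\Omega$ such that $J=J(x_0)$ has as few elements as possible and, subject to this, $C'(x_0)_{J:}$ has maximal rank.

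After adding $\delta|x-x_0|^2$ to $q$, with $\delta>0$ small, the function $\psi=\varphi+q$ satisfies

$$\psi(x)\ge\psi(x_0)+\delta|x-x_0|^2\quad\text{on }S\cap B \tag{5}$$

for a closed ball $B\subset U$ around $x_0$.

Let $x(v)$ minimize $\psi(x)-v^Tx$ on $S\cap B$. By (5), $|x(v)-x_0|\le|v|/\delta$. Thus, for small $v$, the pair $(x(v),\,q-v^Tx)$ lies in $\Omega$ and $J(x(v))\subseteq J$. Minimality gives $J(x(v))=J$. Since the rank cannot decrease locally, maximality shows that $C'(x(v))_{J:}$ and $C'(x_0)_{J:}$ have equal rank. Consequently

$$C_J(x(v))=0,\qquad T(x(v))\to T:=T(x_0)\quad\text{as }v\to0. \tag{6}$$

Let $y$ be any multiplier at $x_0$. Put $\ell=\psi-y^TC$ and $H=\nabla^2\ell(x_0)$, so that $\nabla\ell(x_0)=0$. The Kuhn-Tucker conditions at $x(v)$ give

$$\nabla\ell(x(v))-v\ \perp\ T(x(v)). \tag{7}$$

For $p\in T$, let $d$ be an accumulation point of the bounded family $(x(tp)-x_0)/t$ as $t\downarrow0$. By (6), $d\in T$. Dividing (7) by $t$ gives $Hd-p\perp T$. By (5) and (6),

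$$\ell(x(tp))=\psi(x(tp))\ge\psi(x_0)=\ell(x_0),$$

and hence $d^THd\ge0$.

Thus the compression $H_T:T\to T$ of $H$ is surjective, hence bijective. Moreover, $d^THd\ge0$ for $d=H_T^{-1}p$ and every $p\in T$. These vectors $d$ exhaust $T$. □

The next result should be compared with the genericity theorems of Spingarn & Rockafellar [17] and Drusvyatskiy et al. [10]. The former perturb all constraints and need higher smoothness, and the latter assume semialgebraic data. We obtain only density, but for $C^2$ data with $S$ fixed. The initial penalization is the standard one; cf. [1, 5].

**3.4 Theorem. (Approximation by strong Kuhn-Tucker points)**
Let $V,K$ be as in Lemma 3.2, and let $\bar x\in V$ be a local minimizer of (1). Then there are quadratics $e_k\to0$, vectors $b_k\to0$, and strong Kuhn-Tucker points $x_k\to\bar x$ for the data $(f+e_k,\,F+b_k)$, whose multipliers satisfy

$$|y_k|\le K|C'(x_k)^Ty_k|+1. \tag{8}$$

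*Proof.* Let $B\subset V$ be a closed ball around $\bar x$ on which $\bar x$ is optimal. The function

$$\varphi_k(x,s)=f(x)+|x-\bar x|^4+\tfrac k2|F(x)-s|^2$$

attains its minimum on $(S\cap B)\times\mathbf F$, with value at most $f(\bar x)$. Every accumulation point $(x,s)$ of the minimizers therefore satisfies $s=F(x)$ and $f(x)+|x-\bar x|^4\le f(\bar x)$. So the minimizers tend to $(\bar x,F(\bar x))$, and for large $k$ they are local minimizers on $S\times\mathbf F$.

This set is described by concave constraints. Lemma 3.3 gives quadratics $q_k\to0$ and local minimizers $(x_k,s_k)\to(\bar x,F(\bar x))$ of $\varphi_k+q_k$ with the semidefiniteness property stated there. The relevant subspace is

$$T(x_k)\times\{\sigma\mid\sigma_{A_k}=0\},\qquad A_k=A(s_k).$$

Choose the multiplier $y_k$ of $C$ by Lemma 3.2, applied with $s=s_k$ fixed. Stationarity in $s$ gives

$$z_k:=k\big(s_k-F(x_k)\big)+\nabla_sq_k(x_k,s_k)\in Z(s_k).$$

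With $L_k=f-y_k^TC-z_k^TF$, stationarity in $x$ gives $\nabla L_k(x_k)\to0$.

Now take $w\in W_k:=T(x_k)\cap\ker F'(x_k)_{A_k:}$ and $\sigma=F'(x_k)w$. In the second derivative along $(w,\sigma)$, the term $k|F'(x_k)w-\sigma|^2$ vanishes. Hence there are numbers $\delta_k\to0$, $\delta_k>0$, with

$$\nabla L_k(x_k)\to0,\qquad w^T\nabla^2L_k(x_k)w\ge-\delta_k|w|^2\quad\text{for }w\in W_k. \tag{9}$$

We change $y_k\in Y(J(x_k))$ and $z_k\in Z(s_k)$ by amounts tending to zero, so that all components in $J(x_k)$ and $A_k$ become nonzero. Then (8) holds for large $k$, and (9) persists with new $\delta_k\to0$. It remains to put

$$b_k=s_k-F(x_k),\qquad e_k(x)=-\nabla L_k(x_k)^T(x-x_k)+\delta_k|x-x_k|^2.\qquad\square$$

*Proof of Theorem 3.1.* We first derive a multiplier system from perturbations, and then perturbations from a multiplier system.

*Step 1.* Let $x_k\to\hat x$ be local minimizers for $\Phi+E_k$, with $\|E_k\|_{x_k}\to\eta<\infty$. We construct a multiplier system with $\max_i\omega_i\rho_i\le\eta$.

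Apply Theorem 3.4 for each $k$, with $V$ and $K$ belonging to $\hat x$. Since $\|E_k\|_x$ is continuous in $x$, we may assume that the $x_k$ are strong Kuhn-Tucker points satisfying (8). Scale the multipliers so that $\kappa_k^2+|z_k|^2=1$; this preserves (8).

Let $s_k\in\mathbf F$ be the value of the perturbed $F$ at $x_k$. Let $W_k$ be the subspace of $T(x_k)$ annihilated by the perturbed active gradients. By stationarity, the perturbed objective gradient annihilates $W_k$ as well. We thus have a multiplier system at $x_k$ whose residuals vanish for $\Phi+E_k$. By the normalization, its weighted residuals for $\Phi$ are at most $\|E_k\|_{x_k}$.

Since $\omega_0,\omega_1>0$, the vectors $s_k$ and $C'(x_k)^Ty_k$ are bounded. By (8), so is $y_k$. Along a subsequence, $J(x_k)=J$ and $A(s_k)=A'$ are constant and

$$(T(x_k),y_k,s_k,\kappa_k,z_k,W_k)\to(T,y,s,\kappa,z,W').$$

We have $A'\subseteq A:=A(s)$, and $Z(s_k)\subseteq Z(s)$ for large $k$. So (a) and (b) hold. The space

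$$W=W'\cap\ker F'(\hat x)_{A\setminus A':}$$

satisfies (c). Passing to the limit in (3) gives $\max_i\omega_i\rho_i\le\eta$.

*Step 2.* Conversely, let a multiplier system at $\hat x$ be given. We construct a quadratic $E$ with $\|E\|_{\hat x}\le\max_i\omega_i\rho_i$ for which all three residuals for $\Phi+E$ vanish.

The vector $\lambda=(\kappa,-z_A)\in\mathbb R^{1+|A|}$ has unit length, and $L=\lambda^T\Phi_A-y^TC$. We seek a matrix $D$ with

$$\lambda^TD=-\nabla L(\hat x)^T,\qquad Dw=-\Phi_A'(\hat x)w\quad\text{for }w\in W. \tag{10}$$

With respect to the decompositions $\mathbb R\lambda\oplus\lambda^\perp$ and $W\oplus W^\perp$, this prescribes the first block row and the first block column of $D$. The prescriptions agree on their common block, because $y^TC'(\hat x)$ vanishes on $W$. By Theorem 2.3, (10) has a solution with $\|D\|=\rho_1$.

Now add the constant $s-F(\hat x)$ to $F$, and add

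$$D(x-\hat x)+\tfrac12\rho_2|x-\hat x|^2\lambda$$

to $\Phi_A$. This defines $E$. The residuals $\rho_0$ and $\rho_1$ become zero by construction. So does $\rho_2$, since $\nabla^2L(\hat x)$ increases by $\rho_2I$.

*Step 3.* Rename $\Phi+E$ as $\Phi$, so that all residuals vanish. We construct quadratic perturbations tending to zero that have strong Kuhn-Tucker points tending to $\hat x$.

Choose $x_k\to\hat x$ in $S$ with $J(x_k)=J$ and $T_k=T(x_k)\to T$. Let $W_k$ be the orthogonal projection of $W$ into $T_k$. Then $W_k\to W$, and we may assume $\dim T_k=\dim T$ and $\dim W_k=\dim W$.

Choose $y_k\to y$ in $Y(J)$, positive on $J$. Choose unit vectors $\lambda_k=(\kappa_k,-(z_k)_A)\to\lambda$ such that $\kappa_k>0$ and $z_k\in Z(s)$ has no zero component in $A$.

Write $M=\Phi_A'(\hat x)$, let $P_k$ be the orthogonal projector onto $W_k$, and put

$$N_k=(I-\lambda_k\lambda_k^T)M(I-P_k)+\lambda_ky_k^TC'(x_k).$$

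Since $M$ vanishes on $W$ and $\lambda^TM=y^TC'(\hat x)$, we have $N_k\to M$.

The matrix $N_k$ vanishes on $W_k$ and maps $V_k=T_k\cap W_k^\perp$ into $\lambda_k^\perp$. By (c),

$$\dim V_k\le|A|=\dim\lambda_k^\perp.$$

An arbitrarily small change of this restriction $V_k\to\lambda_k^\perp$ therefore makes it injective. Leaving $N_k$ unchanged on $V_k^\perp$, we obtain matrices $M_k\to M$ with

$$\lambda_k^TM_k=y_k^TC'(x_k),\qquad T_k\cap\ker M_k=W_k. \tag{11}$$

Add an affine map to $\Phi$ so that, at $x_k$, the value of $F$ becomes $s$ and the derivative of $\Phi_A$ becomes $M_k$. These affine maps tend to zero. Add also $\delta_k|x-x_k|^2\lambda_k$ to $\Phi_A$. Since $\rho_2=0$ and $W_k\to W$, we can choose $\delta_k\to0$ so that the Hessian of the new Lagrangian at $x_k$ is positive definite on $W_k$.

By (11), the gradient of this Lagrangian vanishes at $x_k$. Since $\kappa_k>0$, a vector in $T_k$ that is annihilated by the constraint rows of $M_k$ is also annihilated by its objective row, and hence lies in $W_k$. Dividing the multipliers by $\kappa_k$ shows that $x_k$ is a strong Kuhn-Tucker point.

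By Theorem 2.2, Steps 2 and 3 give $\beta(\hat x)\le\max_i\omega_i\rho_i$ for every multiplier system. Such systems exist, so $\beta(\hat x)$ is finite. A diagonal sequence attains the infimum in (2), and Step 1 applied to it gives a system with equality. Steps 2 and 3 applied to that system prove the last assertion. □

## 4 The strongest stable conditions

Call a condition on pairs $(\Phi,x)$ *necessary* if it holds at every local minimizer. Call it *stable* if it holds for $(\Phi,\hat x)$ whenever it holds for $(\Phi+E_k,x_k)$, where $x_k\to\hat x\in S$ and the $E_k$ are quadratics tending to zero.

This is a weak requirement, since these perturbations tend to zero locally uniformly with all their derivatives. The condition may involve derivatives of any order. It may also be defined only for smooth, analytic or polynomial data.

**4.1 Corollary. (Strongest stable optimality conditions)**
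For problem (1), consider the following condition on $\hat x$. The point $\hat x$ is feasible and, with $A=A(F(\hat x))$, there are a limiting face $(J,T)$, multipliers $\kappa\ge0$, $y\in Y(J)$, $z\in Z(F(\hat x))$, and a subspace $W\subseteq T$ such that

$$\nabla L(\hat x)=0,\qquad \kappa^2+|z|^2=1, \tag{12}$$

$$\Phi_A'(\hat x)W=0,\qquad \dim W\ge\dim T-|A|, \tag{13}$$

$$w^T\nabla^2L(\hat x)w\ge0\quad\text{for all }w\in W. \tag{14}$$

This condition is necessary and stable, and it implies every stable necessary condition.

*Proof.* Take $\omega_2>0$. By (4), the condition says that $\beta(\hat x)=0$. This is necessary by (2), and stable by a diagonal argument. If it holds, Theorem 3.1 exhibits $(\Phi,\hat x)$ as a limit of pairs $(\Phi+E_k,x_k)$ with $E_k$ quadratic and $x_k$ a local minimizer. Every stable necessary condition passes to this limit. □

**4.2 Corollary. (First order data)**
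If $\omega_2=0$, then

$$\beta(\hat x)=\min\ \max\big(\omega_0|F(\hat x)-s|,\ \omega_1|\nabla L(\hat x)|\big),$$

where $y\in Y(J(\hat x))$ and $s,\kappa,z$ satisfy (b). Hence the conditions of Theorem 2.1, together with feasibility, are the strongest necessary conditions preserved when $x_k\to\hat x$, $E_k(x_k)\to0$ and $E_k'(x_k)\to0$.

*Proof.* The inequality $\ge$ follows from (4). For the converse, take the face $(J(\hat x),T(\hat x))$ and

$$W=\{w\in T(\hat x)\mid\Phi_A'(\hat x)w\in\mathbb R\lambda\},\qquad\lambda=(\kappa,-z_A).$$

Then (c) holds, and $|\Phi_A'(\hat x)w|=|\nabla L(\hat x)^Tw|$ on $W$. So $\rho_1=|\nabla L(\hat x)|$. The last claim follows as in Corollary 4.1. □

For bound constraints and general linear constraints, limiting faces are not needed.

**4.3 Corollary.** Suppose that $C'(x)_{J(\hat x):}$ has constant rank for $x\in S$ near $\hat x$, as is the case if $C$ is affine. Then it suffices to use the face $(J(\hat x),T(\hat x))$ in Theorem 3.1 and Corollary 4.1.

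*Proof.* If $x_k\to\hat x$ in $S$, then for large $k$ the space $T(x_k)$ contains $\ker C'(x_k)_{J(\hat x):}$, which tends to $T(\hat x)$. So $T\supseteq T(\hat x)$ for every limiting face. Replacing the face by $(J(\hat x),T(\hat x))$ and $W$ by $W\cap T(\hat x)$ preserves (a)–(c) and increases no residual. □

For affine $C$, conditions (13) and (14) can thus be written as

$$Q^TQ=I,\qquad C'(\hat x)_{J(\hat x):}\,Q=0,\qquad\Phi_A'(\hat x)Q=0,\qquad Q^T\nabla^2L(\hat x)Q\succeq0, \tag{15}$$

where $Q$ has $\max(\dim T(\hat x)-|A|,\,0)$ columns. This is a system of polynomial size whose additional variables are bounded.

The next corollary shows that, on small boxes, (4) gives the exact accuracy needed for exclusion, up to a factor tending to one.

**4.4 Corollary. (Exclusion of boxes)**
Let $\omega_0=\omega_1=\omega_2=1$. Let $\mathbf x\subset U$ be a bounded box of diameter $\delta$, and put $\|E\|_{\mathbf x}=\max_{x\in\mathbf x}\|E\|_x$.

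(i) If $\beta>\varepsilon$ on $\mathbf x\cap S$, then no data $\Phi+E$ with $\|E\|_{\mathbf x}\le\varepsilon$ have a local minimizer in $\mathbf x$.

(ii) If $\beta(\hat x)<\varepsilon$ for some $\hat x\in S$ in the interior of $\mathbf x$, then some data $\Phi+E$ with $\|E\|_{\mathbf x}<(1+\delta+\delta^2/2)\,\varepsilon$ have a strict local minimizer in $\mathbf x$.

*Proof.* Part (i) follows by using constant sequences in (2). For (ii), take a late member of the sequence in Theorem 3.1 and expand the quadratic $E_k$ at $x_k$. □

Formula (4) allows perturbations that destroy sparsity. But even when the sparsity is kept, higher derivatives do not help.

**4.5 Corollary. (Structured perturbations)**
Let $\mathcal E$ be a linear space of perturbations that contains all pairs $(e,b)$ with $e$ quadratic and $b$ constant, and all second order Taylor polynomials of its elements. Let $\omega_2>0$. Suppose that $x_k\to\hat x\in S$ are local minimizers for $\Phi+E_k$, where $E_k\in\mathcal E$ and $\|E_k\|_{x_k}\to0$. Then such sequences also exist with quadratics $E_k\in\mathcal E$ tending to zero.

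*Proof.* By Theorem 3.4, we may assume that the $x_k$ are strong Kuhn-Tucker points. This property is unchanged when $E_k$ is replaced by its second order Taylor polynomial at $x_k$. □

**4.6 Examples.**

(i) Consider $\min x_1$ subject to $x_2^2-x_3^2=0$. Every point of the $x_1$-axis satisfies Theorem 2.1 with $\kappa=0$. By Corollary 4.2, approximate values and first derivatives cannot exclude it.

To evaluate (4) with unit weights, we may take $\dim W=2$. Put $\sigma=\max\{|w_1|\mid w\in W,\ |w|=1\}$. Then $\rho_1=\max(\kappa,\sigma)$. Testing unit vectors of $W$ with $w_2=0$ or $w_3=0$ gives $\rho_2\ge2|z|(1-\sigma^2)$, with equality for a suitable plane containing the second or third coordinate axis. Hence

$$\beta=\min_{0\le\kappa,\sigma\le1}\max\Big(\kappa,\ \sigma,\ 2\sqrt{1-\kappa^2}\,(1-\sigma^2)\Big)=\frac1{\sqrt2}.$$

So rather crude second order data exclude the whole axis.

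(ii) For $\min x_1$ subject to $x_1^2-x_2^2=0$, the origin is not a local minimizer, and Avakov's conditions [7] detect this. But (12)–(14) hold with $\kappa=0$, $z=1$ and $W$ the $x_2$-axis. So no stable necessary condition rejects the origin. Indeed, for $t>0$ the point $(t,0)$ is a strict local minimizer on $x_1^2-x_2^2=t^2$.

(iii) Limiting faces cannot be omitted for nonlinear concave constraints. The following example is of a type due to Arutyunov and Anitescu; cf. [2, 3]. Let $a_j=(\cos\frac{j\pi}4,\ \sin\frac{j\pi}4)^T$, and consider, for $(u,t)\in\mathbb R^2\times\mathbb R$,

$$\min\ t+\tfrac14|u|^2\quad\text{s.t.}\quad t+(a_j^Tu)^2\ge0\quad(j=0,1,2,3).$$

The origin is a minimizer, since $\min_j(a_j^Tu)^2\le\sin^2(\pi/8)\,|u|^2\le|u|^2/4$. Every multiplier satisfies $\sum y_j=1$, so the Hessian of $L$ on $T(0)=\{t=0\}$ has trace $-1$. Hence the face $(J(0),T(0))$ does not suffice.

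Finally, testing (12)–(14) for rational quadratic data with $m=0$ is complete for the existential theory of the reals. Membership follows from (15).

For hardness, we use the fact that it is complete for this class to decide whether quadratic polynomials have a common zero in the unit ball [15]. After homogenization, this asks for a nontrivial common zero of quadratic forms. Equivalently, it asks whether the space of symmetric matrices orthogonal to these forms contains a matrix of rank one. Let $M_1,\dots,M_r$ be a basis of that space; the case $r\le1$ is easy. Minimize an extra variable $x_0$ subject to $u^TB_iu=0$ for $i=1,\dots,r$, where $B_i$ is block diagonal with $r-1$ blocks $M_i$ and $r-1$ blocks $-M_i$. At the origin, (12)–(14) require $\kappa=0$ and some $z\neq0$ for which $-\sum z_iB_i$ has at most $r-1$ negative eigenvalues. This holds exactly when $\sum z_iM_i$ has rank one.
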